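# Extrapolated Plug-in Estimation and the $n\log n$ Rule, for the Smoothed Fisher Information and All Ridge-Convex Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

For discrete entropy and several related functionals, the best estimator with $n$ observations is known to perform like the plug-in estimator with $n\log n$. We show that this reduction of bias is available for every integral of convex functions of scalar linear statistics, on a general sample space. One estimator attains it for all such functionals: a fixed linear combination of $O(\log n)$ Bayesian-bootstrap plug-in values. The reason is that the bias of the Bayesian bootstrap is completely monotone in the sample size. Whenever the worst-case plug-in bias has order $n^{-\beta}$ and Le Cam's two-point bound is polynomially smaller, the minimax rate is exactly $(n\log n)^{-\beta}$. The Fisher information of a Gaussian-smoothed distribution is such a functional. We derive its minimax rate in every dimension, assuming only a support or moment bound.

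## 1. Introduction

Let $X_1,\dots,X_n$ be drawn independently from a distribution $P$ on $\mathbb R^d$, and let $p_t=P*\varphi_t$, where $\varphi_t$ is the $N(0,tI_d)$ density. Kotekal (2025) found the minimax rate for estimating the smoothed Fisher information

$$\mathcal I_t(P)=\int\frac{|\nabla p_t(y)|^2}{p_t(y)}\,dy \tag{1}$$

when $d=1$ and $P$ has a Hölder density bounded away from zero on $[-1,1]$. Estimators of plug-in type are optimal there, and the case without the lower bound is left open. In the applications that motivate smoothing, such as measuring information in neural networks (Goldfeld et al., 2020), $P$ need not have a density at all. One would like to know how much can then be gained over plugging in, and which property of the functional decides the answer.

Discrete problems suggest a guess. Jiao et al. (2015) observed that the minimax rates for entropy and power sums arise from the plug-in rates by replacing $n$ with $n\log n$ in the bias. The proofs of this rule approximate the functional by polynomials, one symbol at a time. They do not apply directly to (1), where every observation enters the integrand at every $y$, with weights ranging over many orders of magnitude.

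This article proves the rule for a large class of functionals that contains (1). No additivity over symbols, symmetry or smoothness is needed, and the estimator only evaluates the functional at reweighted samples.

### 1.1. Related work

The logarithmic gain was established for entropy, support size, power sums and $L_1$ distance by Valiant & Valiant (2011), Jiao et al. (2015; 2018) and Wu & Yang (2016; 2019). Han et al. (2020) obtained it for differential entropy over Lipschitz balls. The closest upper bounds are those of Hao & Orlitsky (2020), who match the plug-in estimator with $n\log n$ observations, distribution by distribution, for entropy and a class of additive properties of discrete distributions. Profile maximum likelihood treats many properties at once, provided they are symmetric (Acharya et al., 2017).

General minimax theories exist for linear functionals (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). Leung et al. (2026) give a general lower bound for convex functionals that locally resemble an $\ell_1$ norm.

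Several of our tools are borrowed. The Bayesian bootstrap is due to Rubin (1981). The extrapolation step follows work on unseen species (Good & Toulmin, 1956; Orlitsky et al., 2016; Wu & Yang, 2019). The scalar fact behind Theorem 2.1 is a discrete-time relative of the Wiener–Hopf theory for Lévy processes with completely monotone jumps (Rogers, 1983; Kwaśnicki, 2019). We prove it directly, using a rational function suggested by the quantum mean estimator of Kothari & O'Donnell (2023). The lower bound places moment-matched weights at random locations, in the spirit of Niles-Weed & Rigollet (2022).

### 1.2. Main contribution

Notation is collected in Appendix D. Let $\mathcal P$ be the set of all distributions on a standard Borel space $\mathcal X$. Call $F:\mathcal P\to\mathbb R$ **ridge-convex** if

$$F(P)=\int\phi_\theta(Pg_\theta)\,\lambda(d\theta),\qquad \sup_{P\in\mathcal P}\int|\phi_\theta(Pg_\theta)|\,\lambda(d\theta)<\infty. \tag{2}$$

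Here $\lambda$ is a $\sigma$-finite measure, each $g_\theta:\mathcal X\to\mathbb R$ is bounded, and each $\phi_\theta$ is continuous and convex on a compact interval containing the range of $g_\theta$. Both families are jointly measurable.

Examples include:

- convex additive functionals $\sum_i\phi_i(p_i)$;
- the negative entropy of $P*\varphi_t$, and the negative of the mutual information across the Gaussian channel, for bounded $\mathcal X\subset\mathbb R^d$;
- bounded $f$-divergences, such as total variation, between the outputs of two known channels with bounded densities;
- the Fisher information (1) on $\mathcal X=\mathbb R^d$.

For the last example, $\mathcal I_t\le d/t$, both $p_t(y)$ and $\partial_jp_t(y)$ are linear in $P$, and

$$\frac{v^2}{u}=2\int_0^\infty\big[(v-au)_++(-v-au)_+\big]\,da .$$

Write $P_m$ for the empirical measure of $m$ observations. The plug-in bias, the minimax risk and the Hellinger modulus are

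$$b_m(P)=EF(P_m)-F(P),\qquad R_n(F)=\inf_{T}\sup_{P\in\mathcal P}E|T-F(P)|,$$

$$\omega(\epsilon)=\sup\{|F(P)-F(Q)|:H(P,Q)\le\epsilon\}.$$

Le Cam's two-point method gives $R_n(F)\gtrsim\omega(n^{-1/2})$. Throughout, $n\ge2$ and $N=\lceil n\log n\rceil$.

**Theorem 1.1.** *Fix $\delta\in(0,1]$ and let $\widehat F$ be the estimator (5), whose coefficients depend only on $n$ and $\delta$. Let $F$ be ridge-convex.*

*(i) For every $P\in\mathcal P$, with $C_\delta$ depending only on $\delta$,*

$$E|\widehat F-F(P)|\le C_\delta\Big(\frac1N\sum_{m=1}^Nb_m(P)+n^\delta\,\omega(n^{-1/2})\Big).$$

*(ii) Suppose that $\sup_Pb_m(P)\asymp m^{-\beta}$ and $\omega(n^{-1/2})=O(n^{-\beta'})$ for some $\beta'>\beta>0$. Then, with constants depending on $F$,*

$$R_n(F)\asymp(n\log n)^{-\beta},$$

*and $\widehat F$ attains this rate whenever $\delta<\beta'-\beta$.*

For the Fisher information we remove the factor $n^\delta$. Let $\mathcal P_q$ be the set of distributions on $\mathbb R^d$ with $E\|X\|_\infty^q\le1$, and let $\mathcal P_\infty$ be the set of all distributions on $[-1,1]^d$. For $0<q\le\infty$ and $0<t\le1$ we prove

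$$\inf_T\sup_{P\in\mathcal P_q}E|T-\mathcal I_t(P)|\asymp\frac1t\left[\Big(1\wedge\frac{1}{t^{d/2}\,n\log n}\Big)^{\frac q{q+d}}+\frac1{\sqrt n}\right]. \tag{3}$$

The constants depend only on $d$ and $q$, and the exponent is $1$ when $q=\infty$.

*Remark* 1.2. The condition on $\omega$ in part (ii) cannot be dropped. For $F(P)=-P(\{0\})^\beta$ on two points, with $\beta<1/2$, the plug-in bias and the two-point bound both have order $n^{-\beta}$, so nothing can be gained. The condition holds automatically if $\beta<1/2$ and $F$ is Lipschitz in total variation. Taking $F=\sum_ip_i^\alpha$ with $1<\alpha<3/2$ recovers the rate of Jiao et al. (2015).

*Remark* 1.3. Convexity alone does not suffice for part (i). On $\mathbb F_2^{2n}$ let $F(P)=\max_{s\ne0}P\{\langle s,x\rangle=0\}$. Then $\omega(\epsilon)\le\epsilon$ and $b_m\lesssim\sqrt{n/m}$, so the bound in (i) would tend to zero. However, $F=1/2$ at the uniform distribution, and $F=1$ at the uniform distribution on a random linear hyperplane. In both cases the sample is, with probability $1-o(1)$, a uniformly random linearly independent $n$-tuple. Hence $R_n(F)\ge1/4-o(1)$.

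*Remark* 1.4. The plug-in estimator $\mathcal I_t(P_n)$ does not attain (3). For large $n$, its worst-case bias is at least of the order of the first term of (3) with $n$ in place of $n\log n$, whenever that quantity exceeds the second term (Appendix C.3).

*Remark* 1.5. We have not optimized constants, and the gain is asymptotic. The rate (3) concerns classes with no smoothness assumption. We do not determine the rate for Hölder densities that may vanish.

## 2. Minimax upper bound

### 2.1. The bias of the Bayesian bootstrap

Let $W$ be uniform on the simplex of probability vectors in $\mathbb R^k$, independent of the data. Put

$$P_k^*=\sum_{i=1}^kW_i\delta_{X_i},\qquad b_k^*(P)=EF(P_k^*)-F(P).$$

**Theorem 2.1.** *For every ridge-convex $F$ and every $P$, there is a finite positive measure $\varrho_P$ on $[0,1]$ such that*

$$b_k^*(P)=\int x^{k-1}\,\varrho_P(dx)\qquad\text{for all }k\ge1 .$$

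For comparison, the probability that the $k$th draw from a population reveals a new species is $\sum_ip_i(1-p_i)^{k-1}$. Theorem 2.1 says that the bias of every ridge-convex functional has the same form, so it can be extrapolated in the same way. The random weights are needed. For $F(P)=|EX|$ and a symmetric sign $X$, the ordinary biases $b_1,b_2,b_3,b_4$ are $1,\frac12,\frac12,\frac38$, which is not even a convex sequence.

### 2.2. The estimator

For $k\le n$, let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, with uniform weights $W$ as above. Define

$$U_k=E\Big[F\Big(\sum_{i\in S}W_i\delta_{X_i}\Big)\,\Big|\,X_1,\dots,X_n\Big].$$

Set $L=\lceil(\delta/8)\log n\rceil$ and $\kappa=\lfloor n/(2L)\rfloor\ge1$. With $T_L$ the Chebyshev polynomial, define coefficients $c_j$ by

$$f_L(u)=\frac{1-T_L(2u-1)}{2L^2(1-u)},\qquad u\,f_L(u)^2=\sum_{j=1}^{2L-1}c_ju^j. \tag{4}$$

The estimator is

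$$\widehat F=\sum_{j=1}^{2L-1}c_j\,U_{j\kappa+1}. \tag{5}$$

**Theorem 2.2.** *For every ridge-convex $F$ and every $P$,*

$$0\le E\widehat F-F(P)\le\frac{C_\delta}{N^2}\sum_{k=1}^Nk\,b_k^*(P)\le\frac{C_\delta}{N}\sum_{m=1}^Nb_m(P), \tag{6}$$

*and $\operatorname{sd}(\widehat F)\le C_\delta\,n^\delta\,\omega(n^{-1/2})$.*

This gives Theorem 1.1(i). The proof also applies when each $U_k$ is replaced by a single random draw of $(S,W)$, so $O(\log n)$ evaluations of $F$ suffice.

## 3. Minimax lower bound

The next result turns the plug-in bias at one distribution into a lower bound for all estimators.

**Theorem 3.1.** *Let $F$ be ridge-convex. Suppose $b_m(P)\le Am^{-\beta}$ for all $m\ge1$, where $0\le\beta<1/2$. Then for every $K\ge2$ and every integer $M\ge1000Kn\log n$,*

$$C\,R_n(F)\ge b_M(P)-\frac{8A}{\sqrt{1-2\beta}}\,K^{2\beta-1}M^{-\beta},$$

*where $C$ is a universal constant.*

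*Proof of Theorem 1.1(ii).* Since $F$ is not constant, inequality (10) below shows that $\omega(n^{-1/2})$ is at least of order $n^{-1/2}$. Hence $\beta<\beta'\le1/2$, and the upper bound follows from part (i). For the lower bound, take $M=\lceil1000Kn\log n\rceil$ and a distribution $P$ that nearly maximizes $b_M$. For a large enough constant $K$, the subtracted term in Theorem 3.1 is at most $b_M(P)/2$. $\square$

## 4. Estimation of the smoothed Fisher information: no density is needed

Let $\widehat{\mathcal I}_t$ be the estimator (5) for $F=\mathcal I_t$ and $\delta=1/25$. It uses no information about the support or moments of $P$.

**Theorem 4.1.** *For every distribution $P$ on $\mathbb R^d$ and every $t>0$,*

$$E|\widehat{\mathcal I}_t-\mathcal I_t(P)|\le\frac{C_d}{t}\left(\int\Big(p_t(y)\wedge\frac1{t^{d/2}\,n\log n}\Big)dy+\frac1{\sqrt n}\right).$$

**Theorem 4.2.** *The rate (3) holds, and $\widehat{\mathcal I}_t$ attains it for every $q$.*

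For $d=1$ and support $[-1,1]$, the rate is $t^{-1}n^{-1/2}$ when $t\gtrsim1/(n\log^2n)$. Below this level it is $t^{-3/2}/(n\log n)$, until it reaches the trivial order $1/t$ at $t\asymp(n\log n)^{-2}$. For fixed $t$, smoothing gives the parametric rate exactly when $q\ge d$. Under a second moment bound in dimension $d\ge3$, the rate is $(n\log n)^{-2/(d+2)}$.

## 5. Proof ideas

### 5.1. Upper bound: counting non-real roots

Convex functions of one variable are built from hinges, so Theorem 2.1 reduces to the sequence $E(\sum_iW_iG_i)_+$ for i.i.d. real variables $G_i$. Its generating function is a sum of roots of the equation $E[\zeta/(\zeta-G)]=\tau$. These roots cannot cross the real axis while $\tau$ stays in the upper half-plane. This makes the generating function the Cauchy transform of a positive measure.

Positivity then reduces the bias bound to a pointwise inequality between polynomials. A polynomial of degree $L$ can localize within $L^{-2}$ of an endpoint. Steps of size $n/L$ in the sample size therefore reach an effective sample size $(n/L)L^2=nL$, at the cost of coefficients of size $e^{O(L)}$.

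### 5.2. Lower bound: hiding a small support

We build two random distributions from points drawn from $P$. The first usually has at most $M$ atoms, so convexity raises its expected value of $F$ by about $b_M(P)$ or more. The second leaves most of $P$ unchanged. Their weights have $\log n$ matching moments, so $n$ observations cannot tell them apart.

## A. Proofs: upper bound

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. We take $W_i=\xi_i/\sum_{j\le k}\xi_j$. The vector $W$ is independent of $\sum_{j\le k}\xi_j$, which has mean $k$.

### A.1. Proof of Theorem 2.1

We use two classical theorems.

- **Hausdorff.** A sequence has the form $a_k=\int_{[0,1]}x^{k-1}\varrho(dx)$ with $\varrho$ finite and positive if and only if it is completely monotone: $\sum_i(-1)^i\binom jia_{k+i}\ge0$ for all $j\ge0$ and $k\ge1$.
- **Nevanlinna.** If $\Lambda$ is analytic on the upper half-plane, $\operatorname{Im}\Lambda\le0$, and $\Lambda(is)=O(1/s)$ as $s\to\infty$, then $\Lambda(\tau)=\int(\tau-x)^{-1}\varrho(dx)$ for a finite positive measure $\varrho$ on $\mathbb R$.

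Let $G$ take distinct nonzero values $g_1,\dots,g_r$ with probabilities $q_j>0$, and let $G_i$ be independent copies. Put

$$a_k=E\Big(\sum_{i\le k}W_iG_i\Big)_+,\qquad h(\zeta)=E\frac{\zeta}{\zeta-G}.$$

*Step 1: a residue formula.* Let $S_k=\sum_{i\le k}\xi_iG_i$, so that $a_k=E(S_k)_+/k$. For imaginary $\zeta\neq0$ we have $Ee^{S_k/\zeta}=h(\zeta)^k$. Partial fractions in the variable $1/\zeta$ give

$$h(\zeta)^k=\sum_{j\le r}\sum_{l=1}^k\gamma_{jl}\Big(\frac\zeta{\zeta-g_j}\Big)^l .$$

By uniqueness of Fourier transforms, the law of $S_k$ is the combination, with coefficients $\gamma_{jl}$, of the laws of $g_j(\xi_1+\dots+\xi_l)$. Thus $E(S_k)_+=\sum_{g_j>0}\sum_l\gamma_{jl}\,lg_j$. The residue of $(\zeta/(\zeta-g_j))^l$ at $g_j$ is $lg_j$. Integrating over small circles around the positive $g_j$, we get

$$a_k=\frac1{2\pi ik}\oint h^k\,d\zeta=-\frac1{2\pi i}\oint\zeta\,h'h^{k-1}\,d\zeta .$$

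*Step 2: the generating function.* For $\tau\ne1$, the equation $h(\zeta)=\tau$ is equivalent to a polynomial equation of degree $r$ with leading coefficient $1-\tau$. For large $|\tau|$ it has one root near each pole, namely $\zeta_j(\tau)=g_j+q_jg_j/\tau+O(|\tau|^{-2})$. The argument principle then gives

$$\sum_{k\ge1}a_k\tau^{-k}=\frac1{2\pi i}\oint\zeta\,\frac{h'}{h-\tau}\,d\zeta=\sum_{g_j>0}\big(\zeta_j(\tau)-g_j\big). \tag{7}$$

If $\operatorname{Im}\tau>0$, no root is real, because $h$ is real on the real line. Hence

$$\Lambda(\tau)=\sum_{h(\zeta)=\tau,\ \operatorname{Im}\zeta<0}\zeta\;-\sum_{g_j>0}g_j,$$

with roots counted by multiplicity, is analytic on the upper half-plane and satisfies $\operatorname{Im}\Lambda\le0$. For $\tau=is$ with $s$ large, the roots in the lower half-plane are exactly the $\zeta_j$ with $g_j>0$. So $\Lambda(is)$ equals the series (7), and Nevanlinna's theorem provides a measure $\varrho$.

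*Step 3: the support.* Suppose $\zeta$ is not real and $h(\zeta)$ is real. Since $h(\zeta)=E[(|\zeta|^2-\zeta G)/|\zeta-G|^2]$, we must have $E[G/|\zeta-G|^2]=0$. Therefore

$$h(\zeta)=E\frac{|\zeta|^2}{|\zeta-G|^2}>0,\qquad 1-h(\zeta)=E\frac{G^2}{|\zeta-G|^2}>0 .$$

It follows that for real $x\notin[0,1]$, all roots of $h=x$ are real. By continuity of the roots, $\operatorname{Im}\Lambda(x+is)\to0$ as $s\downarrow0$, locally uniformly outside $[0,1]$. Stieltjes inversion shows that $\varrho$ is supported on $[0,1]$. Comparing coefficients with (7) gives $a_k=\int x^{k-1}\varrho(dx)$.

*Step 4: general functionals.* By the law of large numbers, $\varrho(\{1\})=\lim a_k=(EG)_+$. So $a_k-(EG)_+$ is completely monotone. This property is preserved by pointwise limits and positive mixtures.

Uniform approximation extends it to every bounded $G$, and hence to $G-a$ for every constant $a$. A continuous convex function on a compact interval is a uniform limit of affine functions plus positive combinations of hinges $(\cdot-a)_+$, and affine functions have no bias. Thus $E\phi_\theta(P_k^*g_\theta)-\phi_\theta(Pg_\theta)$ is completely monotone for every $\theta$. Integrate over $\theta$, using (2) and Fubini's theorem, and apply Hausdorff's theorem. $\square$

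### A.2. Proof of Theorem 2.2: the bias

Fix $P$. For a finite measure $\mu$ of mass $|\mu|$, put $\bar F(\mu)=|\mu|\,(F(\mu/|\mu|)-F(P))$, with $\bar F(0)=0$. This function is homogeneous and subadditive.

**Lemma A.1.** *Let $u\ge0$ and $w_1\ge\dots\ge w_k\ge w_{k+1}=0$ be fixed, and let $\mu=uP+\sum_iw_i\delta_{X_i}$. Then*

$$0\le E\bar F(\mu)\le\sum_{m\le k}m(w_m-w_{m+1})\,b_m(P).$$

*If $u=0$ and $k\le M$, then $E\bar F(\mu)\ge|\mu|\,b_M(P)$.*

*Proof.* The first inequality is Jensen's. The second follows from $\mu=uP+\sum_mm(w_m-w_{m+1})P_m$. For the last, pad $w$ with zeros to length $M$. Permuting the weights does not change the law of $\mu$, and the average of $\mu$ over all permutations is $|\mu|P_M$. Apply convexity. $\square$

Apply the lemma to the sorted weights $W_{(1)}\ge\dots\ge W_{(k)}$. The vector with entries $m(W_{(m)}-W_{(m+1)})$ is again uniform on the simplex, being a bijective linear image of a uniform point of the ordered simplex. Each entry therefore has mean $1/k$, so $k\,b_k^*\le\sum_{m\le k}b_m$. This gives the last inequality of (6).

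With $u=\cos^2\vartheta$ we have $f_L(u)=\sin^2(L\vartheta)/(L\sin\vartheta)^2$. Hence $f_L(1)=1$, so $\sum_jc_j=1$, and $0\le f_L(u)\le1\wedge(L^2(1-u))^{-1}$ on $[0,1]$. By Theorem 2.1,

$$E\widehat F-F(P)=\int x^\kappa f_L(x^\kappa)^2\,\varrho_P(dx)\ge0 .$$

For $x=e^{-s}$ we have $x^\kappa/(1-x^\kappa)^2=(2\sinh(\kappa s/2))^{-2}\le(\kappa(1-x))^{-2}$. Also $\kappa L^2\ge nL/4\ge\delta N/64$. Therefore

$$x^\kappa f_L(x^\kappa)^2\le(64/\delta)^2\,\big(1\wedge(N(1-x))^{-2}\big).$$

On the other hand, $x^{k-1}\ge1/2$ whenever $k-1\le1/(2(1-x))$, so

$$\frac1{N^2}\sum_{k\le N}kx^{k-1}\ge\frac1{16}\big(1\wedge(N(1-x))^{-2}\big).$$

Integrating against the positive measure $\varrho_P$ proves (6).

### A.3. Proof of Theorem 2.2: the fluctuations

By Fejér's formula, $f_L$ is a convex combination of the polynomials $T_j(2u-1)$ with $j<L$. The coefficients of $T_j(2u-1)$ alternate in sign, so their absolute values sum to $|T_j(-3)|\le6^j$. Hence

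$$\sum_j|c_j|\le36^L\le36\,n^{\delta/2}. \tag{8}$$

The square roots of two distributions $P,Q$ are joined by a great-circle arc of length at most $2H(P,Q)$, consisting of square roots of distributions. Cutting it into pieces of length at most $\epsilon$ gives

$$|F(P)-F(Q)|\le\omega(\epsilon)\big(1+2H(P,Q)/\epsilon\big). \tag{9}$$

Together with Le Cam's bound, this yields

$$\operatorname{osc}(F)/\sqrt n\lesssim\omega(n^{-1/2})\lesssim R_n(F). \tag{10}$$

**Lemma A.2.** *For all $k\geq1$, $\operatorname{Var}F(P_k^*)\lesssim\log(ek)\,\omega(k^{-1/2})^2$.*

*Proof.* For $k\le2$ use (9). For $k\ge3$, put $\epsilon=k^{-1/2}$ and $B=2\omega(\epsilon)/\epsilon$, and define

$$\tilde F(Q)=\inf_{Q'}\{F(Q')+B\,H(Q,Q')\}.$$

This function is $B$-Lipschitz for $H$, and it is within $\omega(\epsilon)$ of $F$ by (9). It is universally measurable, as a partial infimum of a Borel function. It suffices to show that $\operatorname{Var}\tilde F(P_k^*)\lesssim B^2\log(k)/k$.

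Let $z_i=\sqrt{\xi_i}$, and regard $f=\tilde F(P_k^*)$ as a function of the independent pairs $(z_i,X_i)$. It is $B$-Lipschitz in $z/|z|$, so $|\nabla_zf|\le B/|z|$ almost everywhere. Setting $z_i=0$ removes the dependence on $X_i$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}f\le\sum_iE(f-f|_{z_i=0})^2.$$

Let $\partial_if(u)$ denote the partial derivative with $z_i$ replaced by $u$. Splitting its integral at $\epsilon$ and using Cauchy–Schwarz,

$$(f-f|_{z_i=0})^2\le\frac{2\epsilon^2B^2}{\sum_{j\ne i}\xi_j}+2\cdot\mathbb 1_{\{z_i>\epsilon\}}\log\frac{z_i}\epsilon\int_\epsilon^{z_i}u\,(\partial_if(u))^2\,du .$$

The variable $z_i$ has density $2ue^{-u^2}$. By memorylessness and Jensen's inequality,

$$E[\log(z_i/\epsilon);\,z_i>u]\le\tfrac12e^{-u^2}\log(k(1+u^2)).$$

So the second term has expectation at most $\frac12E[(\partial_if)^2\log(k(1+\xi_i))]$. Summing over $i$, and using that $|z|^2$ has the Gamma$(k)$ law,

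$$\operatorname{Var}f\le\frac{2B^2}{k-2}+\frac{B^2}2E\frac{\log(k(1+|z|^2))}{|z|^2}\le\frac{2B^2}{k-2}+\frac{B^2\log k}{k-1}.\qquad\square$$

Every $k$ used in (5) lies in $(n/(2L),n]$. Thus $\omega(k^{-1/2})\lesssim\sqrt L\,\omega(n^{-1/2})$ by (9). Since $\operatorname{Var}U_k\le\operatorname{Var}F(P_k^*)$, Lemma A.2 and (8) give $\operatorname{sd}(\widehat F)\lesssim n^{\delta/2}\log(n)\,\omega(n^{-1/2})$. This completes the proof of Theorem 2.2. $\square$

## B. Proofs: lower bound

We prove Theorem 3.1. In this appendix, put $L=\lceil2\log n\rceil$, $a=2/M$ and $B=4L^2Ka$. The assumption on $M$ gives $4nB\le L/e^2$.

*Step 1: matching moments.* For a polynomial $p$ of degree at most $L$, Markov's inequality states that $\|p'\|_{[0,B]}\le(2L^2/B)\|p\|_{[0,B]}$. Hence

$$\|p\|_{[0,B]}\le\|p\|_{[Ka,B]}+\tfrac12\|p\|_{[0,B]},$$

and so $|p(a)|\le2\|p\|_{[Ka,B]}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[Ka,B]$, of total variation at most $2$, with $\int p\,d\sigma=p(a)$ for all such $p$. Define

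$$\pi_1(dw)=\gamma w^{-2}(\delta_a+\sigma^-)(dw),\qquad\pi_0(dw)=\gamma w^{-2}\sigma^+(dw),$$

where $\gamma\le a$ is chosen so that $\int w\,d\pi_1=1$. The moments of $\pi_0$ and $\pi_1$ of orders $2,\dots,L+2$ agree. Moreover,

$$|\pi_1|\le M/2,\qquad\int w\,d\pi_0\le2/K,\qquad\int w^2d\pi_0=\int w^2d\pi_1\le4/M. \tag{11}$$

For $\nu\in\{0,1\}$, let $w_1\ge w_2\ge\cdots$ be the points of a Poisson process with intensity $\pi_\nu$. With $X_i$ drawn independently from $P$, set

$$\mu_\nu=\Big(1-\int w\,d\pi_\nu\Big)P+\sum_iw_i\delta_{X_i}.$$

Its total mass has mean $1$ and variance at most $4/M$.

*Step 2: the two experiments are close.* Observe a Poisson process with intensity $2n\mu_\nu$. Unconditionally, it can be generated as follows. For each $k\ge1$, independently, draw a Poisson number of points from $P$ and repeat each one $k$ times. The mean of that number is

$$\alpha_k(\nu)=2n\mathbb 1_{\{k=1\}}+\int\Big(e^{-2nw}\frac{(2nw)^k}{k!}-2nw\mathbb 1_{\{k=1\}}\Big)\pi_\nu(dw).$$

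The integrand equals $\sum_{j\ge2}(-1)^{j-k}\binom jk(2nw)^j/j!$. Terms with $j\le L+2$ cancel in $\alpha_k(1)-\alpha_k(0)$. So the total variation distance between the two experiments is at most

$$\sum_k|\alpha_k(1)-\alpha_k(0)|\le(4n)^2\,\frac8M\sum_{j>L}\frac{(4nB)^j}{j!}\le128\,ne^{-L}\le\frac{128}n .$$

Let $T$ be an estimator with worst-case risk $R$, clipped to $[\inf F,\sup F]$. If at least $n$ points are observed, apply $T$ to $n$ of them, chosen and ordered at random, and let $T'=T-F(P)$. Otherwise let $T'=0$. The number of points has mean $2n$ and variance $O(n)$, so the second case has probability $O(1/n)$. Also $E\big||\mu_\nu|-1\big|\lesssim n^{-1/2}$. Therefore

$$E|T'-\bar F(\mu_\nu)|\le R+C\operatorname{osc}(F)/\sqrt n .$$

Since $|T'|\le\operatorname{osc}(F)$, the total variation bound and (10) give

$$E\bar F(\mu_1)-E\bar F(\mu_0)\lesssim R_n(F). \tag{12}$$

*Step 3: the functional is separated.* Let $\mathsf n$ be the number of weights in $\mu_1$. Lemma A.1, Mecke's formula for Poisson processes, and $E\mathsf n\le M/2$ give

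$$E\bar F(\mu_1)\ge b_M(P)\,E\Big[\sum_iw_i\,\mathbb 1_{\{\mathsf n\le M\}}\Big]=b_M(P)\Pr\{\mathsf n+1\le M\}\ge b_M(P)/2 .$$

For $\mu_0$, Lemma A.1 and summation by parts give

$$E\bar F(\mu_0)\le A\,E\sum_mw_m\big(m^{1-\beta}-(m-1)^{1-\beta}\big)\le A\,E\sum_mw_mm^{-\beta}.$$

Split the sum at $m_0=M/K^2$, and use Cauchy–Schwarz on the terms with $m\le m_0$. By (11),

$$E\bar F(\mu_0)\le A\Big(\frac4M\cdot\frac{m_0^{1-2\beta}}{1-2\beta}\Big)^{1/2}+\frac{2A}Km_0^{-\beta}\le\frac{4A}{\sqrt{1-2\beta}}K^{2\beta-1}M^{-\beta}.$$

Substituting both bounds into (12) proves the theorem. $\square$

## C. Proofs: Fisher information

Dividing the data by $\sqrt t$ reduces to unit noise and multiplies the Fisher information by $t$. Write $J=\mathcal I_1$ and $\varphi=\varphi_1$. Constants in this appendix may depend on $d$ and $q$.

Let $Y=X+Z$ with $X\sim P$ and $Z$ an independent standard Gaussian vector, and let $p$ be the density of $Y$. Put

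$$\hat x(y)=E[X\mid Y=y],\qquad v(y)=E[|X-\hat x(y)|^2\mid Y=y],\qquad r(x)^2=E|x-\hat x(x+Z)|^2 .$$

We use the standard identities $v=d+\Delta\log p$ and $J(P)=d-\operatorname{mmse}(P)$, where $\operatorname{mmse}(P)=Pr^2$ is the Bayes risk. Since $X-\hat x(Y)=E[Z\mid Y]-Z$, each moment of $r(X)$ is bounded uniformly in $P$.

For a finite measure $\mu$, let $p_\mu=\mu*\varphi$, let $\hat x_\mu$ be the posterior mean under the prior $\mu/|\mu|$, and define

$$\mathcal D(\mu)=\int p_\mu\,|\hat x_\mu-\hat x|^2 .$$

For a distribution $Q$, the Pythagorean identity gives $J(Q)=d-Qr^2+\mathcal D(Q)$. Take $\mu=\sum_{i\le k}\xi_i\delta_{X_i}$. Then $b_k^*=E\mathcal D(\mu)/k$, and

$$U_k=J(P)-(P_n-P)r^2+V_k,\qquad EV_k=b_k^*,\qquad\operatorname{Var}V_k\le\operatorname{Var}\mathcal D(\mu)/k^2 . \tag{13}$$

### C.1. Two estimates

Let $\mathcal S(k)=\int(p\wedge k^{-1})$. Note that $\mathcal S\le1$ and that $k\mathcal S(k)$ is nondecreasing.

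**Lemma C.1.** *We have $b_k^*\le48d\,\mathcal S(k)$.*

*Proof.* Fix $y$, and put $f_i=\xi_i\varphi(y-X_i)$ and $e_i=X_i-\hat x(y)$. The integrand of $\mathcal D(\mu)$ is

$$I=\frac{|\sum_if_ie_i|^2}{\sum_if_i}\le\sum_if_i|e_i|^2.$$

Since $\varphi\le1$,

$$Ef_1=p,\quad Ef_1e_1=0,\quad Ef_1|e_1|^2=pv,\quad Ef_1^2\le2p,\quad Ef_1^2|e_1|^2\le2pv .$$

In particular $EI\le kpv$. For $k\ge2$, split according to whether $\sum_if_i\ge kp/4$. Chebyshev's inequality gives

$$EI\le\frac4{kp}\,2kpv+kpv\,\Pr\Big\{\sum_{i\ge2}f_i<\frac{(k-1)p}2\Big\}\le8v+16v .$$

For $k=1$ we have $EI\le v$. Hence $b_k^*\le24\int v\,(p\wedge k^{-1})\le48\int v\,\chi(p)$, where $\chi(u)=u/(1+ku)$.

The vector field $\chi(p)\nabla\log p$ and its divergence are integrable, because $\chi(p)\le p$, $0\le\chi'\le1$, and $\int pv$ and $J(P)$ are finite. We may therefore integrate by parts:

$$\int v\,\chi(p)=d\int\chi(p)-\int\chi'(p)\frac{|\nabla p|^2}p\le d\,\mathcal S(k).\qquad\square$$

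**Lemma C.2.** *For $k\ge2$, $\operatorname{Var}\mathcal D(\mu)\lesssim k\,(b_k^*)^{1/6}$.*

*Proof.* Let $\rho^2=\int\varphi(y-X_1)|\hat x_\mu-\hat x|^2dy$ and $\Gamma=\rho\,(2r(X_1)+\rho)$. The derivative of $I$ in $\xi_1$ is

$$\varphi(y-X_1)\big(2\langle e_1,\hat x_\mu-\hat x\rangle-|\hat x_\mu-\hat x|^2\big),$$

and its absolute value integrates over $y$ to at most $\Gamma$. Hardy's inequality for the exponential law states that $E(\int_0^{\xi}g)^2\le4Eg(\xi)^2$. Combining it with the Efron–Stein inequality, applied by setting $\xi_i=0$, gives $\operatorname{Var}\mathcal D(\mu)\le4kE\Gamma^2$.

By symmetry, $E[\xi_1\rho^2]=b_k^*$. For each fixed $s\ge2$,

$$E[\xi_1\rho^s]\le\frac1kE\int p_\mu|\hat x_\mu-\hat x|^s\lesssim1 .$$

Indeed, Jensen's inequality gives $\int p_\mu|\hat x_\mu-y|^s\le|\mu|\,E|Z|^s$ and $\int p\,|\hat x-y|^s\le E|Z|^s$, while $Ep_\mu=kp$.

Since $\Gamma^6\le\rho\,(2r(X_1)+\rho)^{11}$, Cauchy–Schwarz yields $E[\xi_1\Gamma^6]\lesssim(b_k^*)^{1/2}$. By Hölder's inequality,

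$$E\Gamma^2\le(E[\xi_1\Gamma^6])^{1/3}(E\xi_1^{-1/2})^{2/3}\lesssim(b_k^*)^{1/6}.\qquad\square$$

### C.2. Proof of Theorem 4.1

Since $\sum_jc_j=1$, (13) gives

$$\widehat J-J(P)=-(P_n-P)r^2+\sum_jc_jV_{j\kappa+1}.$$

The first term is centered and has standard deviation $O(n^{-1/2})$. By (6) and Lemma C.1, the second has mean $O(\mathcal S(N))$.

For each $k$ used in (5) we have $k\gtrsim n/\log n$, so $\mathcal S(k)\le(N/k)\mathcal S(N)\lesssim\log^2(n)\,\mathcal S(N)$. By (8) and the two lemmas, the standard deviation of the second term is at most a constant times

$$n^{1/50}\,n^{-1/2}\log(n)\,\mathcal S(N)^{1/12}\lesssim n^{-19/40}\,\mathcal S(N)^{1/12}\le n^{-57/110}+\mathcal S(N).$$

The last step is Young's inequality. Thus $E|\widehat J-J(P)|\lesssim\mathcal S(N)+n^{-1/2}$. Undoing the scaling proves the theorem. $\square$

### C.3. Proof of Theorem 4.2

*Upper bound.* Let $\epsilon=(t^{d/2}n\log n)^{-1}$. The integral in Theorem 4.1 is at most $1$. For every $\rho>0$ it is also at most

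$$(2\rho)^d\epsilon+\Pr\{\|X+\sqrt tZ\|_\infty>\rho\}.$$

For $q<\infty$, take $\rho=\epsilon^{-1/(q+d)}$ and use Markov's inequality to get $O(\epsilon^{q/(q+d)})$. For $q=\infty$, take $\rho=1+\sqrt{t\log n}$ to get $O(\epsilon+n^{-1/2})$.

*Lower bound.* Let $R$ be the minimax risk for $J$ over the rescaled class. This class contains all distributions on $[-1,1]^d$, on which $J$ is not constant. So $R\gtrsim n^{-1/2}$ by (10).

It remains to show that $R\gtrsim\eta$, where $\eta=c_1(1\wedge\epsilon)^{q/(q+d)}$ and $c_1\le1/4$ is a small constant. We may assume that $n$ is large and that $\eta\ge c_1n^{-1/2}$. Put $\ell=\eta^{-1/q}/(2\sqrt t)$. Then

$$\ell^d\ge2^{-d}c_1^{-1}\,\eta\,n\log n\ge2^{-d}\sqrt n . \tag{14}$$

For every distribution $Q$ on $\mathcal X=[\ell,2\ell]^d$, the mixture $P_Q=(1-\eta)\delta_0+\eta Q$ belongs to the rescaled class. Moreover,

$$0\le\operatorname{mmse}(P_Q)-\eta\operatorname{mmse}(Q)\le4d\ell^2e^{-\ell^2/8}=o(\eta). \tag{15}$$

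The left inequality is concavity of the Bayes risk. For the right one, use the rule that returns $0$ if $y_1<\ell/2$ and $\hat x_Q(y)$ otherwise.

From $n'=\lceil2\eta n\rceil$ draws from $Q$, we can simulate $n$ draws from $P_Q$, except with probability at most $1/(\eta n)=o(1)$. Since $0\le J\le d$, (15) shows that the minimax risk over all distributions on $\mathcal X$ satisfies

$$R_{n'}(J)\le R/\eta+o(1). \tag{16}$$

Now let $Q$ be uniform on $\mathcal X$, and let $M=\lceil32000\,n'\log n'\rceil$. By (14), $M\lesssim c_1\ell^d$. With $\varphi$ and $\Phi$ denoting here the univariate Gaussian density and distribution function,

$$J(Q)=\frac d\ell\int\frac{(\varphi(y)-\varphi(y-\ell))^2}{\Phi(y)-\Phi(y-\ell)}\,dy\le\frac{2d}\ell\int\frac{\varphi(y)^2}{\varphi(|y|+1)}\,dy\lesssim\frac1\ell .$$

For the empirical measure $Q_M$, estimate $X$ by the atom nearest to $Y$. The error is at most $2|Z|$, and it vanishes unless another atom lies within $|Z|$ of $Y$. Hence

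$$E\operatorname{mmse}(Q_M)\le E\big[4|Z|^2(2|Z|)^d\big]\,M/\ell^d\lesssim c_1 . \tag{17}$$

For small $c_1$ and large $n$, it follows that $b_M(Q)\ge d/2$. Theorem 3.1 with $\beta=0$, $A=d$ and $K=32$ gives $R_{n'}(J)\gtrsim1$. By (16), $R\gtrsim\eta$. $\square$

*Proof of Remark 1.4.* Use the same construction with $n$ in place of $n\log n$, and take $Q$ uniform. Then $\operatorname{mmse}(P_Q)\ge\eta(d-o(1))$. For the empirical measure of $n$ draws from $P_Q$, return $0$ if $y_1<\ell/2$ and the nearest atom in $\mathcal X$ otherwise (or $0$ if there is none). As in (15) and (17), the expected risk is $O(\eta\cdot\eta n/\ell^d)+o(\eta)=O(c_1\eta)+o(\eta)$. The plug-in bias is therefore at least $d\eta/2$. $\square$

## D. Notation

We write $Pg=\int g\,dP$, $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\operatorname{osc}(F)=\sup F-\inf F$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the mass of a measure. The supremum norm on an interval $I$ is $\|\cdot\|_I$, and $\operatorname{sd}$ is the standard deviation. Also $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

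The relation $a\lesssim b$ means $a\le Cb$, where $C$ is universal unless stated otherwise, and $a\asymp b$ means $a\lesssim b\lesssim a$. Estimators may be randomized. By convexity of the absolute loss, this does not change the minimax risk.
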